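\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\drift}{\mathcal{D}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}_x\left[#1\right]}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf{1}_{\mathcal K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mt}{^{\top}}
\newcommand{\ee}{\mathrm{e}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{A note on critic convergence without persistence of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning controllers depend on a critic, whose convergence is usually derived from an assumption that the data are persistently exciting.
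For an environment driven by Brownian motion, Osinenko, Yaremenko and Osokin bounded the mean-square critic weight error provided that the experience replay has an excitation level $\eps>0$ at all times, almost surely.
In this note, we show that the noise in the environment can replace this assumption, with no change to the critic.
For a recurrent closed loop, every learning rate $\alpha$ and every causal replay rule, the critic converges as if the excitation level were $\eps+c(1+\alpha)^{-q}$, where $\eps=0$ is allowed.
An identifiability condition, which is also necessary, gives $q=2$.
If the derivatives of the data vector along the noise up to order $r$ have full rank, then $q=2-2^{1-r}$.
For large $\alpha$, this is polynomially faster than what classical excitation over a time window can guarantee.
With nondegenerate noise and analytic data, both conditions reduce to linear independence of the features.
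A counterexample shows that, for every $r$, the decay rate and the ultimate bound are optimal up to constant factors.
\end{abstract}

\section{Introduction}

\subsection{Brief overview of critic learning}

The task of a critic is to fit the cost-to-go of an agent from the states that the agent visits.
We study it in the setting of Osinenko, Yaremenko and Osokin \cite{OYO}, who carried the design of \cite{VMH} over to the stochastic environment
\begin{equation}
\diff X_t=f(X_t,U_t)\diff t+\sigma(X_t,U_t)\diff B_t .
\end{equation}
Here $B$ is a vector Brownian motion and $U_t=\mu(X_t)$ for a \textit{behavior policy} $\mu$.
Given a stage cost $\rho$ and a discount rate $\gamma$, the cost of $\mu$ is
\[
J^\mu(x)=\Ex{\int_0^\infty \ee^{-\gamma t}\rho(X_t,\mu(X_t))\diff t},
\]
and the value function $V$ is its infimum over policies.

We fix $\mu$ and drop the action argument.
Throughout, the closed-loop $f,\sigma$ are locally Lipschitz and $\rho$ is continuous on an open set $\X\subseteq\R^n$, and solutions started in $\X$ exist and stay there for all time.
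With $\sigma_i$ the columns of $\sigma$, put
\[
\gen h:=\nabla h\mt f+\tfrac12\operatorname{tr}(\sigma\mt\nabla^2h\,\sigma),\qquad D_ih:=\nabla h\mt\sigma_i .
\]
Both operators act on vector functions entrywise.
The Hamiltonian is $\mathcal H(x|h):=\gen h(x)+\rho(x)-\gamma h(x)$.
The \textit{critic} is $\hat V_\theta=\theta\mt\varphi$ with features $\varphi\in C^2(\X,\R^N)$.
Its Hamiltonian \textit{temporal difference} is
\begin{equation}
\mathcal H(x|\hat V_\theta)=\theta\mt w(x)+\rho(x),\qquad w:=\gen\varphi-\gamma\varphi,
\end{equation}
and $w$ is called the \textit{data vector}.
The weights follow a gradient flow of the squared temporal difference with a learning rate $\alpha>0$.
Such a flow only corrects the directions that $w$ excites.

\subsection{Brief overview of excitation conditions}

Three lines of work are relevant here: excitation by recorded or designed data, deterministic excitation over a time window, and stochastic excitation.

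The first line imposes a rank condition on stored or selected points \cite{CJ,KWD,VMH}, or designs reference trajectories that make the critic's regressor exciting \cite{Karg}.
The theorem of \cite{OYO}, which is our starting point, belongs to it.

The second line treats flows $\dot v=-S(t)v$ with $S\succeq0$ and $s_1I\preceq\int_t^{t+T}S\preceq s_2I$.
Chitour, Mason and Prandi \cite{CMP} showed that, in a fixed dimension of at least two, the worst decay rate has order $s_1/((1+s_2^2)T)$.
If $S$ is proportional to $\alpha$, the best rate that this kind of excitation can guarantee thus has order $\alpha/(1+\alpha)^2$.

In the third line, Guo \cite{Guo} proved stability of least-mean-squares algorithms under excitation in conditional expectation, and its necessity for a class of weakly dependent regressors; see \cite{JZG} for a recent extension to momentum methods.
Markovian data satisfying a Lyapunov drift condition were treated in \cite{PV,DMNSW}.
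These results concern discrete time and bounded or small step sizes, so the regime of large $\alpha$ does not arise in them.
That ellipticity helps value function approximation was also observed by Mou \cite{Mou}, for a fitted regression method.

Theorem~\ref{thm:main} below removes the excitation assumption of \cite{OYO}.
Its weakest case, with rate $\alpha/(1+\alpha)^2$, is a continuous-time counterpart of the third line.
The main contribution is the faster rate $\alpha(1+\alpha)^{-2+2^{1-r}}$ under a pointwise rank condition of order $r$, the corresponding ultimate bound, and the proof that both are optimal (Theorem~\ref{thm:sharp}).
To our knowledge, these exponents are new for gradient estimators in general.

\subsection{Critic design}

At time $t\ge0$, the \textit{experience replay} consists of states $X_{t_1},\dots,X_{t_M}$ with $t_k\le t$ and $t_M=t$.
A \textit{replay rule} is any progressively measurable choice of the times $t_k=t_k(t)$.
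It may depend on the whole past, including the weights.
The environment may have run for a finite time before learning starts, so some $t_k$ may be negative.
The update law of \cite{OYO,VMH}, started from a deterministic weight, is
\begin{equation}
\label{eqn:law}
\dot\Theta_t=-\alpha\sum_{k=1}^M\frac{w(X_{t_k})\big(\Theta_t\mt w(X_{t_k})+\rho(X_{t_k})\big)}{(1+\nrm{w(X_{t_k})}^2)^2}.
\end{equation}

Fix any reference weight $\theta^*$, and denote the weight error by $v_t:=\Theta_t-\theta^*$ and the residual by $Z:={\theta^*}\mt w+\rho$.
For the ideal weights of \cite{OYO}, $Z$ is the perturbation used there, namely $\mathcal H(\cdot|V)$ minus the Hamiltonian approximation error.
Introduce the normalized quantities
\[
a:=\frac{w}{1+\nrm w^2},\qquad \zeta:=\frac{Z}{1+\nrm w^2}.
\]
Let $A_t$ be the matrix with rows $a(X_{t_k})\mt$, let $z_t\in\R^M$ have entries $\zeta(X_{t_k})$, and let $\mathcal E_t:=A_t\mt A_t$.
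Then \eqref{eqn:law} becomes
\begin{equation}
\label{eqn:err}
\dot v_t=-\alpha A_t\mt e_t,\qquad e_t:=A_tv_t+z_t .
\end{equation}
This linear equation has a unique adapted, absolutely continuous solution.
Since $\nrm a\le\frac12$ and the current state is in the replay,
\begin{equation}
\label{eqn:elem}
\nrm{\dot v_t}^2\le M\alpha^2\nrm{e_t}^2,\qquad (v_t\mt a(X_t))^2\le2\nrm{e_t}^2+2\nrm{z_t}^2 .
\end{equation}

\subsection{Issue with the excitation assumption}
\label{sec:issue}

Theorem~1 of \cite{OYO} assumes growth conditions, which serve to give $|Z(x)|\le C_Z\nrm x^2$, the moment bound $\E{\nrm{X_t}^4}\le\bar X^2$, and
\begin{equation}
\label{eqn:pe}
\mathcal E_t\succeq\eps I\quad\text{a.\,s. for all }t\ge0
\end{equation}
with $\eps>0$. Its conclusion is that, for some constant $D$,
\begin{equation}
\label{eqn:old}
\E{\nrm{v_t}^2}\le \ee^{-\alpha\eps t}\nrm{v_0}^2+D\sup_{\tau\le t}\sqrt{\E{\nrm{v_\tau}^2}} .
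\end{equation}

Nondegenerate noise is incompatible with \eqref{eqn:pe}.
Recall the support theorem \cite[Sec.~I.8]{Bass}: if $\sigma\sigma\mt\succ0$ along a continuous path that begins at the starting state $x_0$, then with positive probability $X$ stays within any prescribed distance of that path over a finite horizon.
Take the constant path and, for $N\ge2$, a unit vector $v\perp a(x_0)$.
Then $v\mt\mathcal E_tv<\eps$ with positive probability, whatever $t$, $\eps>0$ and the replay rule are.

On the other hand, \eqref{eqn:pe} cannot simply be deleted, because poorly excited gradient estimators may drift to infinity under bounded perturbations \cite{Seth}.
We therefore have to measure how much excitation the environment itself provides.

\section{New result: critic convergence without persistent excitation}

For a word $J=(i_1,\dots,i_j)$ of length $|J|=j$, write $D_J:=D_{i_1}\cdots D_{i_j}$, the empty word giving the identity.

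\begin{thm}
\label{thm:main}
Consider the critic \eqref{eqn:law} with any $\alpha>0$ and any replay rule.
Let $\eps\ge0$ satisfy \eqref{eqn:pe}; the choice $\eps=0$ is always possible.
For a compact set $\K\subset\X$, consider the following conditions.
\begin{enumerate}[(A)]
\item There are $L\in C^2(\X)$ with $L\ge1$ and constants $\nu>0$, $b\ge1$ such that $\gen L\le-\nu L+b\ind$.
\item One of the following holds, with the indicated exponent $q$:
\begin{enumerate}[label=(B\arabic*)]
\item for every $x\in\K$ and $v\ne0$, the process $v\mt w(X_t)$ started at $X_0=x$ is not almost surely identically zero; here $q:=2$;
\item $w,\sigma$ are smooth near $\K$ and, for some $r\ge1$, the vectors $D_Jw(x)$, $|J|\le r$, span $\R^N$ at every $x\in\K$; here $q:=2-2^{1-r}$;
\item (B2) holds for some $r$, $w$ has no zero in $\K$, and $M=1$; here $q:=1$.
\end{enumerate}
\end{enumerate}
Under (A) and (B), there is $c>0$, independent of $\alpha,\eps,\theta^*,v_0$ and the replay rule, such that, with
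\[
\eps_*:=\eps+\frac{c}{(1+\alpha)^q},
\]
the weight error satisfies, for all $t\ge0$,
\begin{equation}
\label{eqn:main}
\E{\nrm{v_t}^2}\le2\ee^{-\alpha\eps_*t}\,\E{L(X_0)}\nrm{v_0}^2+\frac3{\eps_*}\sup_{\tau\le t}\E{L(X_\tau)\nrm{z_\tau}^2}.
\end{equation}
Under (B) alone, with no stability assumption, there is such a $c$ for which, for all $t>0$,
\begin{equation}
\label{eqn:occ}
\frac1t\int_0^t\E{\ind(X_\tau)\nrm{v_\tau}^2}\diff\tau\le\frac{\nrm{v_0}^2}{\alpha\eps_*t}+\frac2{\eps_*}\sup_{\tau\le t}\E{\nrm{z_\tau}^2}.
\end{equation}
If $\eps>0$, then without either condition
\begin{equation}
\label{eqn:basic}
\E{\nrm{v_t}^2}\le \ee^{-\alpha\eps t}\nrm{v_0}^2+\frac1\eps\sup_{\tau\le t}\E{\nrm{z_\tau}^2}.
\end{equation}
\end{thm}

The proof subtracts a state-dependent quadratic form from $\nrm v^2$.
This device is known from perturbed and strictified Lyapunov functions \cite{Kushner,MM}.
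Chains of derivatives with rapidly decreasing weights are familiar from Kohn's proof of H\"ormander's theorem \cite{Kohn} and from hypocoercivity \cite{Villani}.
Here the weights have to be localized in the state and matched to the learning rate.

\begin{IEEEproof}
Put $\beta:=1+\alpha$. The letter $C$ denotes constants that depend only on $f,\sigma,w,\K,r,M$.
If $\diff Y_t=y_t\diff t+\diff(\text{local martingale})$, we write $\drift Y:=y$.
Suppose that $Y,g,h\ge0$ and $\drift Y\le-\lambda Y-g+h$ for a constant $\lambda\ge0$.
Localization, Fatou's lemma and monotone convergence then give
\begin{equation}
\label{eqn:cmp}
\ee^{\lambda t}\E{Y_t}+\int_0^t\ee^{\lambda\tau}\E{g_\tau}\diff\tau\le\E{Y_0}+\int_0^t\ee^{\lambda\tau}\E{h_\tau}\diff\tau .
\end{equation}

\textit{Step 1: energy balance.}
As $z=e-Av$, equation \eqref{eqn:err} yields the standard identity
\begin{equation}
\label{eqn:energy}
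\frac{\diff}{\diff t}\nrm v^2=-2\alpha(Av)\mt e=\alpha\big(\nrm z^2-\nrm{Av}^2-\nrm e^2\big).
\end{equation}
Since $\nrm{Av}^2\ge\eps\nrm v^2$, this proves \eqref{eqn:basic}.
The term $-\alpha\nrm e^2$ has not been used yet, and it will pay for the correction.

We claim that, under (B), there are $0<c_1\le C_1$, independent of $\alpha$ and of the replay rule, and for each $\alpha$ a continuous symmetric matrix function $P$ on $\X$ such that
\begin{equation}
\label{eqn:claim}
0\preceq P\preceq C_1\beta I,\qquad
\drift\big(v\mt P(X)v\big)\ge c_1\beta^{2-q}\ind(X)\nrm v^2-C_1\beta^2\big(\nrm e^2+\nrm z^2\big).
\end{equation}
Steps 2--4 prove the claim in the three cases.

\textit{Step 2: case (B1).}
Let
\[
P(x):=\int_0^\infty \ee^{-t}\,\Ex{a(X_t)a(X_t)\mt}\diff t\preceq\tfrac14I .
\]
The function $P$ is continuous, because $a$ is bounded and continuous and $X_t$ is continuous in probability with respect to the initial state.
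By (B1) and path continuity, $P\succ0$ on $\K$, so $P\succeq2c_1I$ on $\K$ for some $c_1>0$.
By the Markov property, $P(X_t)-\int_0^t(P-aa\mt)(X_\tau)\diff\tau$ is a martingale. Hence
\[
\drift(v\mt Pv)=v\mt Pv-(v\mt a)^2+2v\mt P\dot v\ge\tfrac12v\mt Pv-(v\mt a)^2-\tfrac12\nrm{\dot v}^2,
\]
and \eqref{eqn:claim} follows from \eqref{eqn:elem}.

\textit{Step 3: case (B2).}
Let $a_J:=D_Ja$ and
\[
Q_j(x,v):=\sum_{|J|=j}(v\mt a_J(x))^2,\qquad 0\le j\le r .
\]
Near $\K$, the vector $a$ is a smooth positive multiple of $w$.
By the Leibniz rule, the $a_J$ with $|J|\le r$ span $\R^N$ on $\K$, and hence on a neighborhood of $\K$.
Take a smooth $\chi$ with compact support in that neighborhood, with $0\le\chi\le1$ and $\chi=1$ on $\K$.
On the support of $\chi$ we have, for some $c_0>0$,
\begin{equation}
\label{eqn:Q}
\sum_{j=0}^rQ_j\ge c_0\nrm v^2,\qquad Q_j+|D_iQ_j|\le C\sqrt{Q_j}\,\nrm v,\qquad\nrm{\nabla_vQ_j}\le C\sqrt{Q_j}.
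\end{equation}
The identity $\gen(h^2)=2h\gen h+\sum_i(D_ih)^2$ gives there, for $1\le j\le r$,
\begin{equation}
\label{eqn:LQ}
\gen Q_{j-1}\ge\tfrac34Q_j-CQ_0-C\sqrt{Q_{j-1}}\,\nrm v .
\end{equation}
(It holds with $Q_j$ in place of $\frac34Q_j-CQ_0$; the weaker form will be reused in Step 4.)

For a parameter $s\ge1$, define
\[
p_j:=s^{2^{r-j}}\chi^{m_j},\qquad m_j:=2^{r+2}(1-2^{-j}),\qquad 0\le j\le r,
\]
so that $p_0=s^{2^r}$, and define $P$ by
\[
v\mt P(x)v:=\sum_{j=1}^rp_j(x)Q_{j-1}(x,v).
\]
Extended by zero, $P$ is smooth on $\X$, and $0\preceq P\preceq Cs^{2^{r-1}}I$.
We have $2m_j-m_{j-1}-4=m_r$.
Therefore, where $\chi>0$,
\begin{equation}
\label{eqn:p}
p_0\ge\dots\ge p_r,\qquad\frac{p_j^2}{\chi^4p_{j-1}}=\frac{p_r}s\le1,\qquad|\gen p_j|+|D_ip_j|\le C\frac{p_j}{\chi^2},
\end{equation}
with $C$ independent of $s$.
It\^o's formula gives
\[
\drift(p_jQ_{j-1})=p_j\gen Q_{j-1}+Q_{j-1}\gen p_j+\sum_iD_ip_j\,D_iQ_{j-1}+p_j\nabla_vQ_{j-1}\mt\dot v .
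\]
By \eqref{eqn:Q}--\eqref{eqn:p} and Young's inequality, where $\chi>0$,
\begin{align*}
\drift(p_jQ_{j-1})&\ge\tfrac34p_jQ_j-Cp_0Q_0-C\frac{p_j}{\chi^2}\sqrt{Q_{j-1}}\,(\nrm v+\nrm{\dot v})\\
&\ge\tfrac34p_jQ_j-\tfrac12p_{j-1}Q_{j-1}-Cp_0Q_0-C\frac{p_r}s\big(\nrm v^2+\nrm{\dot v}^2\big).
\end{align*}
Summing over $j$, we obtain, with $C_2$ independent of $s$,
\[
\drift(v\mt Pv)\ge\frac14\sum_{j=0}^rp_jQ_j-Cp_0Q_0-C_2\frac{p_r}s\big(\nrm v^2+\nrm{\dot v}^2\big).
\]
The first term on the right is at least $\frac14c_0p_r\nrm v^2$, and $p_r=s$ on $\K$.
Thus, for $s\ge s_0:=\max\{1,8C_2/c_0\}$,
\begin{equation}
\label{eqn:key}
v\mt(\gen P)v+2v\mt P\dot v\ge\frac{c_0}8\,s\,\ind\nrm v^2-Cs^{2^r}(v\mt a)^2-C_2\nrm{\dot v}^2 .
\end{equation}
Where $\chi=0$, the left side vanishes, since $m_j\ge4$ for $j\ge1$.
So \eqref{eqn:key} holds pointwise for all $x\in\X$ and all vectors $v,\dot v$.
Now choose $s:=s_0\beta^{2^{1-r}}=s_0\beta^{2-q}$.
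Then $s^{2^{r-1}}\le C\beta$ and $s^{2^r}\le C\beta^2$, and \eqref{eqn:claim} follows from \eqref{eqn:elem}.

\textit{Step 4: case (B3).}
Work in a neighborhood of $\K$ on which $a\ne0$, and let $\Pi:=I-aa\mt/\nrm a^2$.
Redefine $a_\emptyset:=a$ and $a_{(i,J)}:=\Pi D_ia_J$.
Then $D_ia_J-a_{(i,J)}$ is a smooth multiple of $a$.
By induction, every $D_Ja$ is a combination, with smooth coefficients, of the $a_{J'}$ with $|J'|\le|J|$.
Hence \eqref{eqn:Q} remains valid.
So does \eqref{eqn:LQ}, by the inequality $(y+y')^2\ge\frac34y^2-3y'^2$.

Let $P_0$ be the matrix of Step 3, built from the new vectors with $s=s_0$.
Taking $\dot v=0$ in \eqref{eqn:key} gives $v\mt(\gen P_0)v\ge\frac{c_0}8\ind\nrm v^2-C(v\mt a)^2$.
All $a_J$ with $J\ne\emptyset$ are orthogonal to $a$, so $P_0a=p_1\nrm a^2a$.
For $M=1$ we have $\dot v=-\alpha ea$, and thus $|v\mt P_0\dot v|\le C\alpha|v\mt a|\,|e|$.
By \eqref{eqn:elem},
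\[
\drift(v\mt P_0v)\ge\frac{c_0}8\ind\nrm v^2-C\beta(e^2+z^2).
\]
Consequently, $P:=\beta P_0$ satisfies \eqref{eqn:claim} with $q=1$.

\textit{Step 5: the Lyapunov function.}
Put
\[
Y:=\nrm v^2-\frac{\alpha}{3C_1\beta^2}\,v\mt P(X)v,\qquad\lambda_0:=\frac{c_1\alpha}{3C_1\beta^q}\le\frac13 .
\]
By \eqref{eqn:energy} and \eqref{eqn:claim}, we have $\frac23\nrm v^2\le Y\le\nrm v^2$ and
\[
\drift Y\le-(\alpha\eps+\lambda_0\ind)\nrm v^2+\tfrac43\alpha\nrm z^2 .
\]
With \eqref{eqn:cmp}, this proves \eqref{eqn:occ} for any $0<c\le c_1/(3C_1)$.

Under (A), identity \eqref{eqn:energy} also gives
\[
\drift(L\nrm v^2)\le(-\nu L+b\ind-\alpha\eps L)\nrm v^2+\alpha L\nrm z^2 .
\]
Let $\Lambda:=Y+\frac{\lambda_0}bL\nrm v^2$. Then
\[
\tfrac23\nrm v^2\le\Lambda\le\Big(1+\frac{\lambda_0}bL\Big)\nrm v^2\le\tfrac43L\nrm v^2 .
\]
The terms containing $\ind$ cancel in the bound for $\drift\Lambda$, which leaves
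\[
\drift\Lambda\le-\alpha\eps\Big(1+\frac{\lambda_0}bL\Big)\nrm v^2-\frac{\nu\lambda_0}bL\nrm v^2+2\alpha L\nrm z^2
\le-\alpha\eps_*\Lambda+2\alpha L\nrm z^2
\]
for $c:=\frac{c_1}{3C_1}\min\{1,\frac{3\nu}{4b}\}$.
Applying \eqref{eqn:cmp} to $\Lambda$ proves \eqref{eqn:main}.
\end{IEEEproof}

\section{Discussion and implications}

The elementary bound \eqref{eqn:basic} already contains the theorem of \cite{OYO}.
The proof given there applies the moment bound at the replay times, which yields $\E{\nrm{z_t}^2}\le MC_Z^2\bar X^2$.
Then \eqref{eqn:basic} implies \eqref{eqn:old} with $D=C_Z\bar X\sqrt{M/\eps}$, as one sees by distinguishing whether $\E{\nrm{v_t}^2}$ exceeds $D^2$.
The advance is \eqref{eqn:main}, which remains effective at $\eps=0$.

The freedom in $\theta^*$ is also useful.
If the Bellman equation $\mathcal H(\cdot|h)=0$ of the behavior policy has a solution $h={\theta^*}\mt\varphi$, then $z\equiv0$.
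In that case \eqref{eqn:main} gives exponential convergence to the exact weights, at every learning rate.

Condition (B1) is necessary for the critic to forget its initial weight.
If it fails for some $x$ and $v$, start the environment at $x$ with no earlier data.
Every replayed data vector is then orthogonal to $v$, so $v\mt\Theta_t$ never changes.
For $N\ge2$ this happens at an equilibrium where the noise vanishes.
If the policy drives the state to such a point, one has to rely on recorded data and \eqref{eqn:basic}.

\subsection{Verifying the conditions}

Nondegenerate noise, which ruled out \eqref{eqn:pe} in Section~\ref{sec:issue}, makes (B) automatic.

\begin{prop}
\label{prop:auto}
Let $\X$ be connected, $\sigma\sigma\mt\succ0$ on $\X$, and the features be linearly independent.
Suppose that, for all $x\in\X$,
\begin{equation}
\label{eqn:trans}
\Ex{\sup_{\tau\le t}\nrm{\varphi(X_\tau)}}<\infty\ \text{ for all }t,\qquad\lim_{t\to\infty}\ee^{-\gamma t}\,\Ex{\nrm{\varphi(X_t)}}=0 .
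\end{equation}
Then (B1) holds for every compact $\K$.
If, in addition, $\sigma$ is smooth and $w$ is real analytic, then (B2) holds for every compact $\K$ with some finite $r$.
\end{prop}

\begin{IEEEproof}
If $v\mt w\equiv0$, then $\ee^{-\gamma t}v\mt\varphi(X_t)$ is a local martingale.
By \eqref{eqn:trans}, it is a martingale whose mean tends to zero.
Thus $v\mt\varphi\equiv0$ and $v=0$.
For $v\ne0$, the open set $\{v\mt w\ne0\}$ is therefore nonempty.
By the support theorem it is reached with positive probability from every state, which is (B1).

If $w$ is analytic and $v\neq0$, the Taylor series of $v\mt w$ cannot vanish at any point.
So finitely many partial derivatives of $w$ at a given $x$ span $\R^N$.
Each $\partial/\partial x_l$ is a combination of the $D_i$ with smooth coefficients.
Hence the rank condition holds near $x$ with some finite order, and compactness gives one order for all of $\K$.
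\end{IEEEproof}

Condition \eqref{eqn:trans} holds, for instance, for $\gamma>0$ and bounded features.
If $\gamma>0$ and one feature is a nonzero constant, then $w$ has no zero, as required in (B3).

Condition (A) is the Foster--Lyapunov form of closed-loop stability \cite{MT}.
It follows from the usual certificate for a fourth-moment bound.
Indeed, let $\X=\R^n$, let $f,\sigma$ have linear growth, and let
\[
2x\mt f+3\operatorname{tr}(\sigma\sigma\mt)\le b_0-\nu_0\nrm x^2,\qquad\nu_0>0 .
\]
For $L_p:=(1+\nrm x^2)^p$ and $p>0$, we have
$\gen L_p\le pL_{p-1}\big(2x\mt f+\max\{1,2p-1\}\operatorname{tr}(\sigma\sigma\mt)\big)$.
So there is $p_0>0$ such that every $L_p$ with $p\le2+p_0$ satisfies (A) with $\K$ a ball.
In particular, $\sup_t\Ex{L_{2+p_0}(X_t)}<\infty$.
With $L=L_{p_0}$ and a deterministic starting state, the supremum in \eqref{eqn:main} is then bounded uniformly in $t$ for every replay rule if $\zeta$ is bounded.
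By H\"older's inequality, the same is true for deterministic replay times if $Z$ has quadratic growth.

Noise that vanishes at the origin, as in \cite{OYO}, can be accommodated when the origin is repelling, by leaving it out of $\X$.
For example, $\diff X=X\big(\frac4{1+X^2}-2\big)\diff t+X\diff B$ on $\X=(0,\infty)$ satisfies (A) with $L=x+1/x$.

\subsection{A counterexample to any better exponent}

For $\eps=0$ and $r=1,2,3,\dots$, the decay rate in \eqref{eqn:main} has order $1,\alpha^{-1/2},\alpha^{-3/4},\dots$ as $\alpha\to\infty$.
These exponents arose from repeated use of Young's inequality, so one might expect them to be improvable.
They are not.

\begin{thm}
\label{thm:sharp}
Let $r\ge1$, $q=2-2^{1-r}$, $N=r+1$ and $M=3N$.
There are an environment on $\R^2$ and smooth bounded features satisfying (A), (B1) and (B2) with this $r$, two stage costs, and constants $\alpha_0,\eps_0,C>0$ with the following property.
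For all $\alpha\ge\alpha_0$ and $0\le\eps\le\eps_0$, and for each of the two costs, there are a replay rule satisfying \eqref{eqn:pe} and a unit vector $v_0$ such that:
\begin{enumerate}[(a)]
\item for the first cost, $z\equiv0$ and
\[
\liminf_{t\to\infty}\frac1t\log\E{\nrm{v_t}^2}\ge-C\alpha(\eps+\alpha^{-q});
\]
\item for the second cost, $\sup_t\E{L(X_t)\nrm{z_t}^2}\le C$ and
\[
\limsup_{t\to\infty}\E{\nrm{v_t}^2}\ge\frac1{C(\eps+\alpha^{-q})} .
\]
\end{enumerate}
\end{thm}

As in the deterministic analysis of \cite{CMP}, we split the error into its norm and its direction, and regard the data as a control.
The replay will keep the direction almost orthogonal to $w$ and to its first $r-1$ derivatives along the noise.

\begin{IEEEproof}
Let $\iota_1,\dots,\iota_N$ be the standard basis of $\R^N$, and let $\Pi_\omega:=I-\omega\omega\mt$ for a unit vector $\omega$.
Let $\mathcal C$ be the union of the circles of radius $\frac14$ about the origin in the two-dimensional coordinate planes.
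Constants $C$ now depend only on $r$.

\textit{Step 1: the environment.}
Let $\gamma=1$ and
\[
\diff X^{(1)}=-X^{(1)}\diff t+\diff B,\qquad\diff X^{(2)}=-X^{(2)}\diff t,
\]
started at time $-2$ from $(0,\ee^2)$.
Then $X^{(2)}_t=\ee^{-t}$ sweeps the interval $[3,7]$ before time $0$.
Condition (A) holds with $L=1+\nrm x^2$, $\nu=1$, $b=2$ and $\K=\{\nrm x^2\le2\}$, and $\E{L(X_t)}\le3$ for $t\ge0$.

Choose a smooth curve $\Gamma:\R\to\{a\in\R^N:\nrm a\le\frac14\}\times[0,1]$, supported in $(3,7)$, whose image contains $\mathcal C\times\{0\}$ and all the points $(s\iota_i,0)$ and $(s\iota_i,1)$ with $|s|\le\frac14$.
Such a curve is obtained by joining finitely many circles and segments, with a parametrization that is flat at the junctions.
Choose also a smooth $\chi_1:\R\to[0,1]$, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$.
With $\mathbf m(s):=(1,s,\dots,s^r)\mt$ and a constant $0<\kappa\le1/(4\sqrt N)$, to be fixed in Step 4, set
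\[
(a(x),\zeta_0(x)):=\chi_1(x_2)\big(\kappa\,\mathbf m(\tanh x_1),0\big)+\Gamma(x_2),\qquad w:=\frac{2a}{1+\sqrt{1-4\nrm a^2}} .
\]
Then $a=w/(1+\nrm w^2)$, and $w$ is bounded together with all its derivatives.
The features $\varphi(x):=-\int_0^\infty \ee^{-t}\,\Ex{w(X_t)}\diff t$ are smooth and bounded, and they satisfy $\gen\varphi-\varphi=w$.

For $|x_2|<2$, the function $v\mt w$ is a smooth positive multiple of the polynomial $v\mt\mathbf m$ evaluated at $\tanh x_1$.
For $v\ne0$, this polynomial has finitely many zeros, each of order at most $r$.
This gives (B1) and (B2).

The two stage costs are $\rho(x,u):=\varrho\,(1+\nrm{w(x)}^2)\zeta_0(x)+u^2$ with $\varrho=0$ and $\varrho=1$.
We take $\mu=0$, which is optimal, and $\theta^*=0$. Hence $\zeta=\varrho\zeta_0$.
Every point of the image of $\Gamma$ is available for replay from time $0$ on.
We select it by the first time at which $\Gamma(X^{(2)}_t)$ takes that value, which is a Borel choice.

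\textit{Step 2: turning the error with little contraction.}
There is $y_0>0$, depending only on $r$, with the following property.
For a unit vector $\omega$ and $y\perp\omega$ with $\nrm y\le y_0$, one can choose $N-1$ vectors $\hat a_j\in\mathcal C$, as Borel functions of $(\omega,y)$, such that
\begin{equation}
\label{eqn:steer}
\Pi_\omega\sum_j\hat a_j\hat a_j\mt\omega=y,\qquad\sum_j(\hat a_j\mt\omega)^2\le C\nrm y^2 .
\end{equation}
To see this, take the first $i$ with $|\omega_i|\ge N^{-1/2}$, and for $j\ne i$ put
\[
\hat a_j(\psi_j):=\frac{(\omega_i\iota_j-\omega_j\iota_i)\cos\psi_j+(\omega_i\iota_i+\omega_j\iota_j)\sin\psi_j}{4\sqrt{\omega_i^2+\omega_j^2}} .
\]
The left side of the equation in \eqref{eqn:steer} defines a map $\Psi:\R^{N-1}\to\omega^\perp$ with $\Psi(0)=0$ and $\partial_j\Psi(0)=(\omega_i\iota_j-\omega_j\iota_i)/16$.
Thus $\nrm{\Psi'(0)^{-1}}\le16\sqrt N$, and the second derivatives of $\Psi$ are bounded uniformly in $\omega$.
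For small $y_0$, the map $\psi\mapsto\psi+\Psi'(0)^{-1}(y-\Psi(\psi))$ is a contraction of the ball $\nrm\psi\le32\sqrt N\nrm y$ into itself.
Its fixed point is Borel in $(\omega,y)$, being the limit of the iterates from $0$.
It satisfies \eqref{eqn:steer} because $|\hat a_j\mt\omega|\le|\psi_j|$.

\textit{Step 3: the direction to be followed.}
Let $S_t:=\tanh X^{(1)}_t$.
Then $\diff S=\mathfrak b_t\diff t+\varsigma_t\diff B$ with $|\mathfrak b_t|,|\varsigma_t|\le1$, and $a(X_t)=\kappa\,\mathbf m(S_t)$ for $t\ge0$.
Assume $\alpha\ge1/\kappa$ and set $g_j:=(\kappa\alpha)^{2^{-j}}$, so that $1\le g_j=g_{j+1}^2\le\kappa\alpha$.

Identify $\pi\in\R^N$ with the polynomial $\pi(s):=\pi\mt\mathbf m(s)$.
Define $\pi_t$ by the linear differential equation
\[
\dot\pi_t(s)=-\sum_{j=0}^{r-1}g_j\,\xi_j(t)\frac{(s-S_t)^j}{j!},\qquad\xi_j(t):=(\partial_s^j\pi_t)(S_t),\qquad\pi_0(s)=s^r .
\]
Its coefficients are bounded, so $\pi_t$ is bounded by a deterministic constant on each finite time interval.
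The leading coefficient of $\pi_t$ stays equal to $1$.
Hence $\nrm{\pi_t}\ge1$, $\xi_r=r!$ and $\xi_{r+1}=0$.
For $j<r$, It\^o's formula gives
\[
\diff\xi_j=\big(-g_j\xi_j+\mathfrak b\,\xi_{j+1}+\tfrac12\varsigma^2\xi_{j+2}\big)\diff t+\varsigma\,\xi_{j+1}\diff B .
\]
By Young's inequality,
\[
\frac{\diff}{\diff t}\E{\xi_j^2}\le-g_j\E{\xi_j^2}+C\,\E{\xi_{j+1}^2}+\frac C{g_j}\E{\xi_{j+2}^2}.
\]
Let $G_j:=g_j^2\limsup_{t\to\infty}\E{\xi_j^2}$.
Since $g_j=g_{j+1}^2$ and $g_{j+2}\ge1$, we get $G_j\le C(G_{j+1}+G_{j+2})$.
Downward induction from $G_{r+1}=0$ and $G_r=(r!)^2g_{r-1}$ yields
\begin{equation}
\label{eqn:G}
G_j\le Cg_{r-1}\le C\alpha^{2-q},\qquad0\le j<r .
\end{equation}

\textit{Step 4: the replay rule.}
Put
\[
\omega_t:=\frac{\pi_t}{\nrm{\pi_t}},\qquad y_t:=-\frac{\dot\omega_t}\alpha-\Pi_{\omega_t}a(X_t)a(X_t)\mt\omega_t .
\]
Then $y_t\perp\omega_t$, $\nrm{\dot\omega_t}\le\nrm{\dot\pi_t}/\nrm{\pi_t}$ and $a(X_t)\mt\omega_t=g_0\xi_0/(\alpha\nrm{\pi_t})$.
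Using also $|\xi_j|\le C\nrm{\pi_t}$, we find
\begin{equation}
\label{eqn:y}
\nrm{y_t}+|a(X_t)\mt\omega_t|\le\frac C{\alpha\nrm{\pi_t}}\sum_{j<r}g_j|\xi_j|\le C\kappa .
\end{equation}
Fix $\kappa$, depending only on $r$, so that the right side is at most $y_0$.
Let $\hat a_j(t)$ be given by Step 2 for $(\omega_t,y_t)$, and define
\[
\ell_t:=\alpha\Big(\eps+(a(X_t)\mt\omega_t)^2+\sum_j(\hat a_j(t)\mt\omega_t)^2\Big).
\]
By \eqref{eqn:steer}, \eqref{eqn:y} and $\nrm{\pi_t}\ge1$, we have $\ell_t\le\alpha\eps+C\alpha^{-1}\sum_{j<r}g_j^2\xi_j^2$.
So \eqref{eqn:G} gives
\begin{equation}
\label{eqn:ell}
\limsup_{t\to\infty}\E{\ell_t}\le C\alpha(\eps+\alpha^{-q}).
\end{equation}

Let $h(R):=1/(8(1+R^2))$, and let $R_t>0$ solve
\begin{equation}
\label{eqn:R}
\dot R_t=\big(-\ell_t+\alpha\varrho\,h(R_t)\big)R_t,\qquad R_0=1 .
\end{equation}
Set $v_t:=R_t\omega_t$, with coordinates $v^i$, and
\[
s_i:=\frac{-2\varrho\,v^ih(R)}{1+\sqrt{1-4(v^i)^2h(R)}} .
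\]
Then $|s_i|\le\frac18$ and $s_i(s_iv^i+\varrho)=-\varrho\,h(R)v^i$.
For $\eps\le\frac1{16}$, fill the replay with states having the following values of $(a,\zeta)$:
\begin{itemize}
\item the current value $(a(X_t),0)$;
\item the $N-1$ values $(\hat a_j(t),0)$;
\item the $N$ values $(\sqrt\eps\,\iota_i,0)$, which ensure \eqref{eqn:pe};
\item the $N$ values $(s_i\iota_i,\varrho)$.
\end{itemize}
This rule is progressively measurable, and $\nrm{z_t}^2=\varrho N$.
With it, the right side of \eqref{eqn:err} at $v_t$ equals
\[
-\alpha R\big(\Pi_\omega a(X)a(X)\mt\omega+y\big)-\ell R\omega+\alpha\varrho\,h(R)R\omega=R\dot\omega+\dot R\omega=\dot v .
\]
By uniqueness, $v_t$ is the critic weight error.

\textit{Step 5: the lower bounds.}
By Jensen's inequality and \eqref{eqn:R},
\begin{equation}
\label{eqn:log}
\tfrac12\log\E{R_t^2}\ge\E{\log R_t}=\int_0^t\big(\alpha\varrho\,\E{h(R_\tau)}-\E{\ell_\tau}\big)\diff\tau .
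\end{equation}
For $\varrho=0$, this and \eqref{eqn:ell} prove (a).

For $\varrho=1$, we may assume that $\bar R:=\limsup_t\E{R_t^2}$ is finite.
Jensen's inequality gives $\liminf_t\E{h(R_t)}\ge1/(8(1+\bar R))$.
Divide \eqref{eqn:log} by $t$, let $t\to\infty$ and use \eqref{eqn:ell} to obtain
\[
\frac1{8(1+\bar R)}\le C(\eps+\alpha^{-q}).
\]
For $\alpha_0$ large and $\eps_0$ small, this proves (b).
\end{IEEEproof}

Since these examples satisfy (B1) and $2-2^{1-r}\to2$, no exponent below $2$ is valid under (B1) alone.
They also have $w\ne0$ on $\K$.
By case (B3), the same critic \textit{without} replay therefore converges at a rate that stays bounded away from zero as $\alpha\to\infty$.
For $r\ge2$, an unfavorable replay can thus slow learning by a power of $\alpha$, although it only adds positive semidefinite terms to $\mathcal E_t$.
Theorem~\ref{thm:sharp} concerns the worst replay rule; particular rules may do better, and we make no optimality claim for case (B3).

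\section{Conclusion}

In a recurrent stochastic environment with identifiable features, the normalized gradient critic needs no excitation assumption on its replay.
Under a rank condition of order $r$, the noise contributes an excitation level of order $(1+\alpha)^{-2+2^{1-r}}$ whatever is replayed, and this order is exact for both the decay rate and the ultimate error.
Closed-loop stability remains a hypothesis of the bound \eqref{eqn:main}; without it, we control the error in time average over the visits to a compact set.
Guaranteeing stability under a policy that is itself being learned, the problem raised in \cite{OYO}, is not addressed here.

\end{document}
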